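# A short proof of a convergence theorem for generalized variational inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $C$ be a nonempty closed convex subset of a real Hilbert space, and consider $r$ generalized variational inequalities on $C$ that have a common solution and are given by relaxed cocoercive Lipschitz mappings $A_m,B_m$. Yu and Liang proved that, under restrictions on the weights and on the step sizes $\tau_m,\lambda_m$, the sequence

$$x_1\in C,\qquad x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_n\sum_{m=1}^r\delta_{(m,n)}P_C(\tau_mB_mx_n-\lambda_mA_mx_n),\quad n\ge1,$$

converges strongly to the common solution nearest to $u\in C$. We prove their theorem, with one misprinted symbol corrected, from a single identity for convex combinations and a single weakly convergent subsequence. The proof needs no preliminary bound on the iterates, no asymptotic regularity, no projection onto the solution set and no case distinction. The step-size restriction is kept. The positive convex weights need only satisfy $\sum\alpha_n=\infty$, $\alpha_n/\beta_n\to0$ and $\alpha_n/(\gamma_n\delta_{(m,n)})\to0$ for each $m$.

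**AMS Subject Classification:** 47H05; 47H09; 47H10.

**Keywords:** Halpern iteration, nonexpansive mapping, relaxed cocoercive mapping, variational inequality

## 1. Introduction and Preliminaries

A convex feasibility problem asks for a point common to finitely many closed convex sets. This paper concerns the case, studied by Yu and Liang [1], where the sets are described by variational inequalities.

In what follows, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. Strong and weak convergence are written $\to$ and $\rightharpoonup$. A mapping $A:C\to H$ is called

(a) *$\mu$-Lipschitz* if $\|Ax-Ay\|\le\mu\|x-y\|$ for all $x,y\in C$, and *nonexpansive* if this holds with $\mu=1$;

(b) *relaxed $(\eta,\rho)$-cocoercive*, where $\eta,\rho>0$, if

$$\langle Ax-Ay,x-y\rangle\ge-\eta\|Ax-Ay\|^2+\rho\|x-y\|^2,\quad\forall x,y\in C.$$

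For $A,B:C\to H$ and $\lambda,\tau>0$, let $GVI(C,B,A)$ be the set of $x\in C$ satisfying

$$\langle x-\tau Bx+\lambda Ax,\,v-x\rangle\ge0,\quad\forall v\in C.\tag{1.1}$$

By the usual characterization of $P_C$, this is the fixed point set of $P_C(\tau B-\lambda A)$. The main result of [1] is the following.

**Theorem YL** [1, Theorem 2.1]. *For $1\le m\le r$, let $A_m:C\to H$ be relaxed $(\eta_m,\rho_m)$-cocoercive and $\mu_m$-Lipschitz, let $B_m:C\to H$ be relaxed $(\widehat\eta_m,\widehat\rho_m)$-cocoercive and $\widehat\mu_m$-Lipschitz, and let $\lambda_m,\tau_m>0$. Suppose that $F=\bigcap_{m=1}^rGVI(C,B_m,A_m)$ is nonempty. Given $u,x_1\in C$, define*

$$x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_n\sum_{m=1}^r\delta_{(m,n)}P_C(\tau_mB_mx_n-\lambda_mA_mx_n),\quad n\ge1,\tag{$\Upsilon$}$$

*with weights in $(0,1)$. Assume, for all $m$ and $n$, that*

(a) $\alpha_n+\beta_n+\gamma_n=\sum_{m=1}^r\delta_{(m,n)}=1$;

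(b) $0<\liminf\beta_n\le\limsup\beta_n<1$;

(c) $\alpha_n\to0$ *and* $\sum\alpha_n=\infty$;

(d) $\delta_{(m,n)}\to\delta_m\in(0,1)$;

(e) $\xi_m+\zeta_m\le1$, *where*

$$\xi_m=\sqrt{1-2\lambda_m\rho_m+\lambda_m^2\mu_m^2+2\lambda_m\eta_m\mu_m^2},\qquad\zeta_m=\sqrt{1-2\tau_m\widehat\rho_m+\tau_m^2\widehat\mu_m^2+2\tau_m\widehat\eta_m\widehat\mu_m^2}.$$

*Then $\{x_n\}$ converges strongly to the unique $\bar x\in F$ such that*

$$\langle u-\bar x,\bar x-p\rangle\ge0,\quad\forall p\in F.\tag{1.2}$$

In [1], $\zeta_m$ is printed with an undefined symbol $\widehat\lambda_m$ in place of $\tau_m$. Estimate (2.3) of that paper shows that $\tau_m$ is meant; see also Remark 2.3.

The scheme $(\Upsilon)$ is a variant of Halpern's iteration [2]. For one averaged nonexpansive mapping, convergence under (c) alone is due to Chidume and Chidume [3] and to Suzuki [4]. The proof in [1] first establishes boundedness and asymptotic regularity, and it quotes four lemmas, of Suzuki, Bruck, Browder and Liu. A second method uses Maingé's lemma [5] and distinguishes whether the distance to the expected limit is eventually monotone; see Saejung [6] and Cianciaruso et al. [7, Theorem 3.1(iii)].

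The shortest earlier method known to us avoids these two cases. It divides the residual term by $\alpha_n$, absorbs it into the remainder in Xu's lemma [8], and follows a subsequence along which that remainder tends to its upper limit. We borrow this device. We recall it from work on contraction-proximal point algorithms, such as [9], and have not traced its first use. A related recent argument appears in [10]. This method still begins by bounding the iterates and fixing the point $P_Fu$, and its remainder depends on that point.

Our simplification is to work with a nonnegative remainder that *does not depend on any point of $F$*, namely the variance of the convex combination $(\Upsilon)$ divided by $\alpha_n$. Its lower limit gives one inequality valid for all points of $F$, and a subsequence realizing this lower limit produces $\bar x$. Strong convergence and (1.2) are then two instances of that inequality.

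We use only these textbook facts: $P_C$ is nonexpansive, a bounded sequence in $C$ has a subsequence converging weakly to a point of $C$, and the norm is weakly lower semicontinuous. The variance enters through a classical identity.

**Lemma 1.1.** *If $z=\sum_it_iv_i$ is a finite convex combination in $H$, then*

$$\|z-p\|^2+\sum_it_i\|v_i-z\|^2=\sum_it_i\|v_i-p\|^2,\quad\forall p\in H.$$

*Proof.* Expand $\|(v_i-z)+(z-p)\|^2$ and use $\sum_it_i(v_i-z)=0$. $\square$

## 2. Main results

**Theorem 2.1.** *Let $A_m,B_m,\lambda_m,\tau_m$ and $F\ne\emptyset$ be as in Theorem YL, and let $\{x_n\}$ be generated by $(\Upsilon)$ from $u,x_1\in C$ with positive weights. Assume (a), (e) and*

$$\sum_{n=1}^\infty\alpha_n=\infty,\qquad\frac{\alpha_n}{\beta_n}\to0,\qquad\frac{\alpha_n}{\gamma_n\delta_{(m,n)}}\to0\quad(1\le m\le r).\tag{2.1}$$

*Then $\{x_n\}$ converges strongly to the unique $\bar x\in F$ satisfying (1.2).*

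*Proof.* Put $T_m=P_C(\tau_mB_m-\lambda_mA_m)$ and $w_{m,n}=\gamma_n\delta_{(m,n)}$ for $1\le m\le r$, and put $T_0=I$, $w_{0,n}=\beta_n$. Then $F$ is the common fixed point set of the $T_m$, and $(\Upsilon)$ is the convex combination $x_{n+1}=\alpha_nu+\sum_{m=0}^rw_{m,n}T_mx_n$.

First, each $T_m$ is nonexpansive, as observed in [1]. Indeed, let $m\ge1$ and $x,y\in C$, and write $h=x-y$, $a=A_mx-A_my$, $b=B_mx-B_my$. Then

$$\|h-\lambda_ma\|^2\le(1-2\lambda_m\rho_m)\|h\|^2+(\lambda_m^2+2\lambda_m\eta_m)\|a\|^2\le\xi_m^2\|h\|^2,$$

and likewise $\|h-\tau_mb\|\le\zeta_m\|h\|$. By (e), $\|T_mx-T_my\|\le\|(h-\lambda_ma)-(h-\tau_mb)\|\le\|h\|$.

Next, set

$$Q_n=\|u-x_{n+1}\|^2+\sum_{m=0}^r\frac{w_{m,n}}{\alpha_n}\|T_mx_n-x_{n+1}\|^2,\qquad L=\liminf_{n\to\infty}Q_n\in[0,\infty].$$

For $p\in F$, Lemma 1.1 and $\|T_mx_n-p\|\le\|x_n-p\|$ give

$$\|x_{n+1}-p\|^2+\alpha_nQ_n\le\alpha_n\|u-p\|^2+(1-\alpha_n)\|x_n-p\|^2.$$

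So for any real $\ell<L$, the numbers $s_n=\|x_n-p\|^2+\ell-\|u-p\|^2$ satisfy $s_{n+1}\le(1-\alpha_n)s_n$ for all $n$ from some $N$ on. Since $\sum\alpha_n=\infty$, we get $s_{n+1}\le s_N\prod_{k=N}^n(1-\alpha_k)\to0$. Letting $\ell\uparrow L$ yields

$$\limsup_{n\to\infty}\|x_n-p\|^2+L\le\|u-p\|^2,\quad\forall p\in F.\tag{2.2}$$

In particular $L<\infty$, because $F\ne\emptyset$.

Now take a subsequence along which $Q_n\to L$; all limits in this paragraph are along it. The first term of $Q_n$ keeps $x_{n+1}$ bounded, so after refining the subsequence we have

$$x_{n+1}\rightharpoonup\bar x\in C,\qquad\|u-\bar x\|^2\le L.\tag{2.3}$$

The other terms of $Q_n$ and (2.1) give $T_mx_n-x_{n+1}\to0$ for $0\le m\le r$. As $T_0=I$, it follows that $x_n\rightharpoonup\bar x$ and $T_mx_n-x_n\to0$. Hence

$$\begin{aligned}0&\ge\|T_mx_n-T_m\bar x\|^2-\|x_n-\bar x\|^2\\&=\langle T_mx_n-x_n+\bar x-T_m\bar x,\ T_mx_n+x_n-\bar x-T_m\bar x\rangle\to\|\bar x-T_m\bar x\|^2,\end{aligned}$$

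since the first factor tends to $\bar x-T_m\bar x$ strongly and the second does so weakly. Thus $\bar x\in F$.

Finally, (2.2) and (2.3) give, for the whole sequence,

$$\limsup_{n\to\infty}\|x_n-p\|^2\le\|u-p\|^2-\|u-\bar x\|^2,\quad\forall p\in F.$$

Taking $p=\bar x$ shows that $x_n\to\bar x$. For general $p$, the inequality then reads $\|\bar x-p\|^2\le\|u-p\|^2-\|u-\bar x\|^2$, which on expansion is (1.2). If $y\in F$ also satisfies (1.2), adding the inequalities for $\bar x$ and $y$, each tested at the other point, gives $-\|\bar x-y\|^2\ge0$. $\square$

The theorem of Yu and Liang is a special case.

**Corollary 2.2.** *Theorem YL holds.*

*Proof.* By (a)–(d), $\alpha_n\to0$ and $\sum\alpha_n=\infty$, while $\beta_n$, $\gamma_n=1-\alpha_n-\beta_n$ and $\delta_{(m,n)}$ have positive lower limits. So (2.1) holds. $\square$

**Remark 2.3.** Take $A_m=B_m=I$ for all $m$. The identity is $1$-Lipschitz and relaxed $(1,2)$-cocoercive, and these constants give $\xi_m=|1-\lambda_m|$ and $\zeta_m=|1-\tau_m|$. This example shows two things.

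(i) The symbol $\widehat\lambda_m$ in [1] cannot be a free parameter. With $C=H=\mathbb R$, $\lambda_m=\widehat\lambda_m=1$ and $\tau_m=3$, the printed condition would hold and $F=\{0\}$. Yet $u=x_1=1$ gives $x_n\ge1$ for all $n$.

(ii) Some results on relaxed cocoercive mappings have short proofs because the solution set is a single point [11,12]. That shortcut does not cover Theorem YL: for $\lambda_m=1/2$ and $\tau_m=3/2$, condition (e) holds with equality and $F=C$.

**Remark 2.4.** Compared with the shortest earlier method described in Section 1, the proof omits the induction that bounds $\{x_n\}$, the verification that $F$ is closed and convex, and the construction of $P_Fu$. The basic estimate is one application of Lemma 1.1. The finiteness of the extremal value and the appeal to Xu's lemma are both replaced by the product estimate leading to (2.2).

The individual tools are classical. The computation showing $\bar x\in F$ is a standard Hilbert space proof of Browder's demiclosedness principle [13], and using a weak cluster point as a test point is familiar from the theory of Browder's implicit scheme [14]. What we have not found elsewhere is the argument through the single number $L$ and the inequalities (2.2) and (2.3).
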